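# About $k^{3/2}$ Point Sensors Are Necessary and Sufficient for Efficient Localization of $k$ Sources on a Spherical Cortex

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many sensors are needed to localize $k$ point sources, with no separation assumption, as accurately as a perfectly uniform array would. Our model covers the concentric-sphere EEG head with radial dipoles on one cortical sphere, point sensors and independent Gaussian noise. We show that the answer is $k^{3/2}$, up to logarithmic factors. Above this threshold, one random array attains the ideal local asymptotic minimax risk, to within a factor close to one, at every source configuration. Below it, every array of $m$ sensors is worse at some configuration by a factor exponential in $\min\{k,k^3/m^2\}$, up to a power of $k$. For $n$ trials and bounded total strength, the threshold for preserving pairwise Kullback–Leibler divergences is $\min\{k^{3/2},\,k\sqrt{\log n},\,\log^2 n\}$, up to logarithms of this quantity.**

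## I. Introduction

Electroencephalography (EEG) locates neural currents from potentials measured on the scalp [2]. Accuracy can be bought with more sensors or with more trials, and the case for high-density EEG [3] depends on the exchange rate between the two.

Venkatesh and Grover [1] studied this question for one source on a circle. With $m$ point sensors and $n$ trials, they obtained a minimax lower bound of order $1/(mn)$. They chose the circle because a sphere cannot be sampled uniformly, and they left spherical heads and an analytical trade-off between $m$ and $n$ for later work. Mosher et al. [4] had earlier computed Cramér–Rao bounds numerically for particular arrays. Recently, Barnes et al. [5] obtained the $1/(mn)$ law for one source in a ball under power-law decay, with the exact constant in a range of cases.

With several sources, the lack of uniform sampling matters more, because their fields can nearly cancel at the sensors. The usual response is to sample at the spatial Nyquist rate [2], [6]. The effective bandwidth of $k$ sources can be of order $k$, so sampling theorems for spherical polynomials [7] call for about $k^2$ sensors. Sparse sampling theorems [8], [9] use about $k$ samples, but need a well-conditioned dictionary, which dipole fields are not. Separation-free results are known for exponential sums in one variable [10], [11].

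This paper shows that for radial dipoles on a spherical cortex, observed by point sensors, the answer is neither $k$ nor $k^2$. Up to logarithms, the ideal $1/(mn)$ law for the local minimax risk can hold at all configurations exactly when $m\gtrsim k^{3/2}$ (Theorem 2). We also find how the threshold for distinguishing pairs of configurations grows with the number of trials (Theorem 3). To our knowledge, neither threshold was known.

The main new step is Lemma 4. It shows that when the field of $k$ sources is expanded in curvelet-like packets [12], only about $k/\lambda$ significant packets of frequency $\lambda$ pass through any point. We combine it with known tools: the complex phase space of the sphere [13], Turán's interpolation argument [14], Maurey's empirical method as used in [8], and the elliptical potential lemma [15].

Section II sets up the model, Section III states and proves the results, and Section IV discusses their scope.

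## II. Source Localization on the Sphere

### A. Domain and sensor configuration

Let $\mathbb S\subset\mathbb R^3$ be the unit sphere with its uniform probability measure. We write $\|\cdot\|$ for the $L^2$ norm, $f_l$ for the spherical harmonic component of $f$ of degree $l$, and $P_l$ for the Legendre polynomial. An array is any list $X=(x_1,\dots,x_m)$ of $m\ge2$ points of $\mathbb S$, and
$$\|u\|_X^2=\frac1m\sum_{i=1}^m|u(x_i)|^2 .$$
A *random array* has independent, uniformly distributed points.

### B. Signal model

A configuration $\theta$ consists of distinct positions $y_j\in\mathbb S$ and nonzero real strengths $a_j$. We identify it with $\mu=\sum_j a_j\delta_{y_j}$, whose total strength is $|\mu|=\sum_j|a_j|$. Its signal is
$$H\mu(x)=\sum_{l\ge1}h_l\,\mu_l(x)=\int\kappa(x\cdot y)\,d\mu(y),\qquad \kappa=\sum_{l\ge1}(2l+1)h_lP_l .$$
Throughout, we assume that the $h_l$ are real and nonzero, and that
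$$h_l=r^l\,\omega(l)\quad(l>l_0),\qquad r=e^{-\tau}\in(0,1). \tag{1}$$
Here $l_0\ge1$, and $\omega$ is holomorphic on $\operatorname{Re}s>l_0$ with $|\omega(s)|\asymp|s|^\gamma$ there for some real $\gamma$.

This covers radial dipoles at relative radius $r$ inside the innermost of finitely many concentric homogeneous layers [2]. With one layer, $\omega$ is constant. With several, it is rational in $s$ and in the $(2s+1)$-th powers of the ratios of the radii, and it tends to a nonzero constant as $\operatorname{Re}s\to\infty$.

The constants $c,C>0$ depend only on the medium and may change from line to line.

### C. Noise model and risk

In each of $n$ trials, sensor $i$ returns $H\mu(x_i)$ plus independent $\mathcal N(0,1)$ noise. This is the point sensor model of [1]. The Kullback–Leibler divergence between two configurations, and its ideal counterpart, are
$$D_X(\mu,\mu')=\frac{mn}2\|H(\mu-\mu')\|_X^2,\qquad D(\mu,\mu')=\frac{mn}2\|H(\mu-\mu')\|^2 .$$

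A tangent vector $v=(\dot a_j,\dot y_j)_j$ at $\theta$ defines the distribution $\nu_v(f)=\sum_j[\dot a_jf(y_j)+a_j\dot y_j\cdot\nabla f(y_j)]$. Put
$$V_X(\theta)=\sum_{b}\ \sup_{v:\,v_b\neq0}\frac{|v_b|^2}{\|H\nu_v\|_X^2}, \tag{2}$$
where $b$ runs over two orthonormal position coordinates for each source. Allowing complex $v$ does not change the suprema.

By local asymptotic minimax theory [16, Ch. 8], in this Gaussian model
$$\lim_{B\to\infty}\lim_{n\to\infty}\ \inf_{\hat y}\ \sup_{|\theta'-\theta|\le B/\sqrt n}\ n\,\mathbb E_{\theta'}\sum_j|\hat y_j-y_j'|^2=\frac{V_X(\theta)}m .$$
The infimum is over all estimators, biased or not. Thus $V_X(\theta)/(mn)$ is the local asymptotic minimax risk in location.

Define the ideal value $V(\theta)$ by (2) with $\|\cdot\|$ in place of $\|\cdot\|_X$. It is finite, since $H$ annihilates no nonzero finitely supported distribution. By Jensen's inequality, the average of $V_X$ over all rotations of $\theta$ is at least $V(\theta)$. So no array beats the ideal value in every orientation.

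## III. Bounds on the risk for the spherical model

### A. Preliminaries

Let $\mathcal M=\{e+iv: e,v\in\mathbb R^3\text{ orthonormal}\}$, a copy of $SO(3)$ with Haar probability measure $d\xi$. This measure is invariant under $\xi\mapsto w\xi$ for $|w|=1$. Dot products are bilinear. Put
$$z(\xi)=\tfrac12(\xi/r+r\bar\xi),\qquad p_\xi(z)=r\,\bar\xi\cdot z,\qquad d(\xi,\eta)=|1-\bar\xi\cdot\eta/2| .$$
Then $z(\xi)\cdot z(\xi)=1$, and $|p_\xi|\le r$ on $\mathbb S$. The function $\sqrt d$ is a metric [17, Prop. 5.1.2].

*Lemma 1:* Let $\xi,\eta\in\mathcal M$, $x\in\mathbb S$ and $\rho>0$. Let $\vartheta$ be the angle between the normals $e\times v$ of $\xi$ and $\eta$.

1. $|p_\xi(z(\eta))|\le1-(1-r^2)\sin^2(\vartheta/2)$, and $|1-p_\xi(z(\eta))|\ge(1-r^2)\,d(\xi,\eta)\ge c|\xi-\eta|^2$.
2. The set $\{\eta:d(\xi,\eta)\le\rho\}$ has measure at most $C\rho^2$. The set $\{\xi:|1-\xi\cdot x|\le\rho\}$ has measure at most $C\rho^{3/2}$.
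3. $|1-\eta\cdot x|\le C\big(|1-\xi\cdot x|+d(\xi,\eta)\big)$.

*Proof:* Let $\alpha=\bar\xi\cdot\eta/2$ and $\alpha'=\bar\xi\cdot\bar\eta/2$. In Euler angles, $|\alpha|=\cos^2(\vartheta/2)$ and $|\alpha'|=\sin^2(\vartheta/2)$. Since $p:=p_\xi(z(\eta))=\alpha+r^2\alpha'$, we have $1-|p|\ge(1-r^2)|\alpha'|$. Hence $|1-\alpha|\le|1-p|+r^2|\alpha'|\le|1-p|/(1-r^2)$. Also $|\xi-\eta|^2=4\operatorname{Re}(1-\alpha)$. This proves 1.

For random $\eta$, the modulus $|\alpha|$ is uniform on $[0,1]$, and the phase of $\alpha$ is uniform and independent of it. For random $\xi$, the number $\xi\cdot x$ is distributed as $y^{(1)}+iy^{(2)}$ for a uniform point $y=(y^{(1)},y^{(2)},y^{(3)})$ of $\mathbb S$. These facts give 2.

For 3, let $e_\perp$ be the normal of $\xi$, and write $\eta=\alpha\xi+\bar\alpha'\bar\xi+(\eta\cdot e_\perp)e_\perp$. Then use $|\alpha'|\le d(\xi,\eta)$, $|\eta\cdot e_\perp|^2\le4d(\xi,\eta)$ and $(e_\perp\cdot x)^2=1-|\xi\cdot x|^2\le2|1-\xi\cdot x|$. ■

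The function $e_{\xi,l}(x)=(\xi\cdot x)^l$ is a spherical harmonic of degree $l$. By Schur's lemma,
$$u_l=Z_l\int\langle u,e_{\xi,l}\rangle\,e_{\xi,l}\,d\xi,\qquad Z_l=\frac{2l+1}{\|e_{\xi,l}\|^2}=\frac{2(2l+1)\Gamma(l+3/2)}{\sqrt\pi\,\Gamma(l+1)} . \tag{3}$$
On $\operatorname{Re}l>1$, the function $\sqrt{Z_l}$ is holomorphic and of size $|l|^{3/4}$. For $u=H\mu$ and $l\ge1$,
$$\langle u,e_{\xi,l}\rangle=h_lr^{-l}\mu(p_\xi^l). \tag{4}$$

Given an integer $T\ge1$, choose a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi^{(j)}|\le(CT)^j$ for $j\le T$. These are Ehrenpreis' cutoffs [18, Thm. 1.4.2]. For $q\in\{1,2,5\}$, put $\beta_q(s)=\chi(s/q)-\chi(2qs)$. This window is supported in $[1/(2q),2q]$ and equals $1$ on $[1/q,q]$.

*Lemma 2:* Let $b$ be holomorphic on $\operatorname{Re}s>l_0$ with $|b(s)|\le C|s|^\sigma$. Let $\lambda\ge C_0T$ for a large constant $C_0$, and let $F(\zeta)=\sum_l\beta_q(l/\lambda)b(l)\zeta^l$. Then, for $|\zeta|\le1$,
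$$|F(\zeta)|\le C\lambda^{\sigma+1},\qquad\text{and}\qquad |F(\zeta)|\le C\lambda^{\sigma+1}e^{-T}\ \text{ if }\ |1-\zeta|\ge C_0T/\lambda .$$

*Proof:* The first bound is immediate. By Cauchy's estimates and Leibniz's rule, the $T$-th derivative of $\beta_q(s/\lambda)b(s)$ is at most $C\lambda^\sigma(CT/\lambda)^T$ in modulus. So are its $T$-th differences. These are the coefficients of $(1-\zeta)^TF(\zeta)$, and at most $C\lambda$ of them are nonzero. ■

Let $\mathcal A$ be the Banach algebra obtained by closing the polynomials in the norm $\|f\|_{\mathcal A}=\max_\xi|f(z(\xi))|$. With $w=e^{i\varphi}/r$, the great circle of $\xi=e+iv$ is
$$y(\varphi)=e\cos\varphi+v\sin\varphi=\tfrac12\big(rw\bar\xi+\xi/(rw)\big). \tag{5}$$
The right side equals $z(\bar w\xi)$ on $|w|=1$ and $z(r^2w\bar\xi)$ on $|w|=r^{-2}$. By Cauchy's estimates on the annulus between these circles, values and tangential gradients on $\mathbb S$ are continuous functionals on $\mathcal A$.

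Let $Y\subset\mathbb S$ have at most $k$ points. The functions that vanish on $Y$ together with their tangential gradients form a closed ideal $I_Y$. The quotient $\mathcal A/I_Y$ has dimension at most $3k$, and its norm $\|\cdot\|_Y$ is submultiplicative. Multiplication by $g$ on the quotient has determinant $\prod_{y\in Y}g(y)^3$.

*Lemma 3:* Let $\mu$ be supported on $Y$, let $u=H\mu$, and let $S(u)=\sum_{l\ge1}l^{C_1}\|u_l\|$ for a large constant $C_1$. For every polynomial $F$ and every $\xi\in\mathcal M$,
$$|\mu(p_\xi F'(p_\xi))|\le C\,S(u)\,\|F(p_\xi)\|_Y . \tag{6}$$
Moreover,
$$\|u_l\|\le C\min\{C^k\|u\|,\ |\mu|\}\,e^{-cl}. \tag{7}$$

*Proof:* For a polynomial $f$, Schur's lemma and the addition theorem give
$$\int|f(z(\eta))|^2d\eta=\sum_lP_l(\cosh2\tau)\|f_l\|^2 .$$
Since $P_l(\cosh2\tau)\ge4^{-l}\binom{2l}{l}r^{-2l}\ge r^{-2l}/(2l+1)$, we get $\|f_l\|\le\sqrt{2l+1}\,r^l\|f\|_{\mathcal A}$.

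Let $\partial$ be the derivative along rotations about the normal of $\xi$. It kills constants, preserves degrees and satisfies $\|\partial f_l\|\le l\|f_l\|$. Therefore
$$|\mu(\partial f)|\le\sum_{l\ge1}l\,|h_l|^{-1}\|u_l\|\,\|f_l\|\le C\,S(u)\|f\|_{\mathcal A}.$$
This functional vanishes on $I_Y$, and $\partial p_\xi=\pm ip_\xi$. This proves (6).

Let $Q(\zeta)=\prod_{y\in Y}(\zeta-p_\xi(y))^2$, so that $Q(p_\xi)\in I_Y$. The remainder of $\zeta^l$ modulo $Q$ is
$$\frac1{2\pi i}\oint_{|w|=(1+r)/2}\frac{w^l\,(Q(w)-Q(\zeta))}{(w-\zeta)Q(w)}\,dw .$$
It is bounded by $C^ke^{-cl}$ on $|\zeta|=1$, so $\|p_\xi^l\|_Y\le C^ke^{-cl}$. By (3), (4) and (6), $\|u_l\|\le C^ke^{-cl}S(u)$.

Splitting the convergent sum $S(u)$ at a large multiple of $k$ now gives $S(u)\le Ck^C\|u\|+S(u)/2$. This proves the first bound in (7). The second follows directly from (1). ■

### B. A sampling theorem below the Nyquist rate

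*Lemma 4:* Let $t\ge\log(8k)$ and $0<\rho\le1$. Let $F$ be a polynomial with $|F|\le1$ on the closed unit disc, and with $|F(\zeta)|\le e^{-16t}$ at the points of that disc where $|1-\zeta|\ge\rho$. Put
$$B=\{\xi\in\mathcal M:\ \|F(p_\xi)\|_Y>e^{-t}\}.$$
Then, for every $x\in\mathbb S$, the set $B_x=\{\xi\in B:|1-\xi\cdot x|\le\rho\}$ has measure at most $Ck\rho^3$.

*Proof:* We first show that separated points of $B_x$ give independent elements of the quotient. Let
$$\Phi(\zeta)=\exp\Big(-8t\,\frac{1-\zeta}{8\rho+1-\zeta}\Big).$$
On the disc, $e^{-8t}\le|\Phi|\le1$. Also $|\Phi|\ge e^{-t}$ if $|1-\zeta|\le\rho$, and $|\Phi|\le e^{-7t}$ if $|1-\zeta|\ge64\rho$. Hence $|F/\Phi^2|\le e^{2t}$, and
$$\|\Phi(p_\xi)^2\|_Y\ge e^{-3t}\qquad(\xi\in B).$$

Take $\xi_1,\dots,\xi_N\in B_x$ with $d(\xi_i,\xi_j)>C_2\rho$ for $i\ne j$, and put $\Phi_i=\Phi(p_{\xi_i})$. If $C_2$ is large, Lemma 1 shows that the sets
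$$O_i=\{\eta:\ |1-p_{\xi_i}(z(\eta))|<64\rho\}$$
are disjoint. So $\|\Phi_i\Phi_j\|_{\mathcal A}\le e^{-7t}$ for $i\neq j$.

Suppose $N\le3k+1$, and let $f=\sum_jb_j\Phi_j$ with $|b_i|=\max_j|b_j|=1$. Then
$$\|f\|_Y\ge\|\Phi_if\|_Y\ge e^{-3t}-Ne^{-7t}\ge\tfrac12e^{-3t}. \tag{8}$$
Thus the $\Phi_i$ span an $N$-dimensional subspace $E$ of the quotient. In particular, every such separated family has $N\le3k$.

We improve this count with a determinant. Let $\sigma(z)=x\cdot z/\cosh\tau$. Then $|\sigma(z(\eta))|\le1$ and $|1-\sigma(z(\eta))|\le|1-\eta\cdot x|$. By parts 1 and 3 of Lemma 1, there is $\rho'=C\rho$ such that $|1-\sigma(z(\eta))|\le\rho'$ on every $O_i$. Define
$$g=\exp\Big(-\frac{14t\rho'}{\rho'+1-\sigma}\Big)\in\mathcal A .$$
We have $\|g\|_{\mathcal A}\le1$, and $|g(z(\eta))|\le e^{-7t}$ on every $O_i$. Hence $\|g\Phi_i\|_{\mathcal A}\le e^{-7t}$. On the real sphere, however, $\sigma\le1/\cosh\tau<1$, so $g\ge e^{-Ct\rho}$ there.

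Let $G$ be multiplication by $g$ on the quotient. These estimates and (8) give
$$\|G\|\le1,\qquad\|G|_E\|\le2Ne^{-4t},\qquad|\det G|\ge e^{-Ckt\rho}.$$
By Auerbach's lemma there is a projection $P$ onto $E$ with $\|P\|\le N$. Then $\|G(I+e^tP)\|\le1+2N^2e^{-3t}\le1+1/(3k)$. Eigenvalues are bounded by the operator norm, so
$$e^{-Ckt\rho}\,e^{tN}\le|\det(G(I+e^tP))|\le e .$$
Since $t\ge2$, either $N=0$ or $N\le Ck\rho$. A maximal separated family therefore covers $B_x$ by at most $Ck\rho$ balls, each of measure at most $C\rho^2$. ■

For $3\le n\le\infty$, put $L=\min\{k,\log n\}$ and
$$m_*=\min\{k\sqrt L,\ L^2\}=\min\{k^{3/2},\ k\sqrt{\log n},\ \log^2n\}.$$

*Theorem 1:* Let $\mathcal F$ be the set of signals $u=H\mu$ such that $\mu$ has at most $k$ atoms, $|\mu|\le mn$ and $\|u\|\le1$. Let $0<\varepsilon<1$ and $m\ge C\varepsilon^{-2}m_*\log^8m$. With probability at least $0.99$, a random array satisfies
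$$\Delta:=\sup_{u\in\mathcal F}\big|\|u\|_X^2-\|u\|^2\big|\le\varepsilon .$$

*Proof:* Put $t=A\log m$ and $T=\lceil16t\rceil$, where $A\ge4$ is a constant fixed in Step 2. The hypothesis lets us assume that $m$ is large in terms of $A$. The exponents in bounds of the form $m^C$ do not depend on $A$.

*Step 1: expansion in packets.* Let $\lambda_0$ be a power of two in $[C_0T,2C_0T]$. By (7), $\|u_l\|\le Cm\,e^{CL-cl}$ on $\mathcal F$. So there is a power of two $\Lambda$, with $\lambda_0\le\Lambda\le C(L+t)\le m^2$, such that
$$\sum_{l>\Lambda}l^{C_1+1}\|u_l\|\le1/m\qquad(u\in\mathcal F).$$
In particular, $S(u)\le m^C$.

Let $\lambda$ run over the powers of two in $[\lambda_0,\Lambda]$, and set
$$\psi_{\lambda,\xi}=\sum_l\beta_1(l/\lambda)\sqrt{Z_l}\,e_{\xi,l},\qquad \hat u_\lambda(\xi)=\sum_l\beta_2(l/\lambda)\sqrt{Z_l}\,\langle u,e_{\xi,l}\rangle .$$
Cross terms between different degrees integrate to zero, by invariance under $\xi\mapsto w\xi$. Also $\beta_1\beta_2=\beta_1$, and the windows $\beta_1(l/\lambda)$ telescope. So (3) gives, uniformly on $\mathbb S$,
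$$u=u_{\rm low}+\sum_\lambda\int\hat u_\lambda(\xi)\psi_{\lambda,\xi}\,d\xi+O(1/m),\qquad\sum_\lambda\int|\hat u_\lambda|^2d\xi\le5. \tag{9}$$
Here $u_{\rm low}$ has degree at most $\lambda_0$ and norm at most $1$.

Put $\rho_\lambda=C_0T/\lambda$. By Lemma 2, $|\psi_{\lambda,\xi}(x)|\le\Psi_\lambda:=C\lambda^{7/4}$, with an extra factor $e^{-T}$ when $|1-\xi\cdot x|\ge\rho_\lambda$.

*Step 2: discarding inactive packets.* Suppose $k\le L^{3/2}$, so that $m_*=k\sqrt L$ and $t\ge\log(8k)$. By (4), $\hat u_\lambda(\xi)=\mu(p_\xi F_\lambda'(p_\xi))$, where
$$F_\lambda(\zeta)=\sum_l\beta_2(l/\lambda)\sqrt{Z_l}\,\omega(l)\,\zeta^l/l .$$
By Lemma 2, $m^{-C}F_\lambda$ satisfies the hypotheses of Lemma 4 with $\rho=\rho_\lambda$. Let $B_\lambda$ be the resulting set for $Y=\operatorname{supp}\mu$.

Outside $B_\lambda$, (6) gives $|\hat u_\lambda|\le m^Ce^{-t}$. Fix $A$ so large that the integrals in the expansion (9) can be restricted to the sets $B_\lambda$ with error $O(1/m)$, and that $\sum_\lambda\Psi_\lambda^2e^{-T}\le1$. If instead $k>L^{3/2}$, so that $m_*=L^2$, take $B_\lambda=\mathcal M$.

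The part of $B_\lambda$ where $|1-\xi\cdot x|\le\rho_\lambda$ has measure at most $Ck\rho_\lambda^3$ in the first case, by Lemma 4. In the second case its measure is at most $C\rho_\lambda^{3/2}$, by Lemma 1. Multiplying by $\Psi_\lambda^2$ gives $Ct^3k\sqrt\lambda$ and $Ct^{3/2}\lambda^2$ respectively. Since $\Lambda\le CLt$, in both cases
$$\sum_\lambda\Psi_\lambda\int_{B_\lambda}|\psi_{\lambda,\xi}(x)|\,d\xi\le K:=Ct^4m_*\qquad(x\in\mathbb S). \tag{10}$$
By (9) and Cauchy–Schwarz, $|u|\le C\sqrt K$ everywhere.

*Step 3: covering numbers.* Fix $X$, and let $1/m\le\delta\le\sqrt K$. Let $\Omega$ be the set of pairs $(\lambda,\xi)$ with $\xi\in B_\lambda$ and $|\hat u_\lambda(\xi)|\ge\delta\Psi_\lambda/K$. By (10), restricting the expansion further to $\Omega$ changes it by at most $\delta$.

Let $M\le5$ be the integral of $|\hat u|^2$ over $\Omega$. If $M>0$, draw $(\lambda,\xi)\in\Omega$ with density $|\hat u|^2/M$, and put
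$$W=M\,\psi_{\lambda,\xi}\big/\,\overline{\hat u_\lambda(\xi)} .$$
Then $\mathbb EW$ is the integral of $\hat u\,\psi$ over $\Omega$. Moreover $\mathbb E|W(x)|^2\le5K$ and $|W(x)|\le5K/\delta$. By Bernstein's inequality and a union bound, some average of $\lceil CKt/\delta^2\rceil$ values of $W$ lies within $\delta$ of $\mathbb EW$ at all $m$ sensors.

Each value of $W$ has the form $b\,\psi_{\lambda,\xi}$ with $|b|\le m^C$, and $\psi_{\lambda,\xi}$ is $m^C$-Lipschitz in $\xi$. Such functions have a uniform $1/m$-net of size $m^C$ that does not depend on $u$. The functions $u_{\rm low}$ have one of size $m^{Ct^2}$. So the covering numbers $\mathsf N$ of $\mathcal F$, for the distance $\max_i|u(x_i)-u'(x_i)|$, satisfy
$$\log\mathsf N(C\delta)\le CKt^2/\delta^2+Ct^3 . \tag{11}$$

*Step 4: chaining.* For $u,u'\in\mathcal F$,
$$\Big(\sum_i\big(u(x_i)^2-u'(x_i)^2\big)^2\Big)^{1/2}\le2\sqrt{m(1+\Delta)}\,\max_i|u(x_i)-u'(x_i)| .$$
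Apply symmetrization and Dudley's entropy bound [19], with the chain started at $0\in\mathcal F$ and stopped at scale $C/m$. By (11), the entropy integral is at most $C\sqrt K\,t^2$. Hence
$$\mathbb E\Delta\le C\Big(\frac{\sqrt K\,t^2}{\sqrt m}+\frac1m\Big)\sqrt{1+\mathbb E\Delta}\le C\Big(\frac{m_*\log^8m}m\Big)^{1/2}\sqrt{1+\mathbb E\Delta}.$$
Since $\Delta$ is bounded, a large enough constant in the hypothesis gives $\mathbb E\Delta\le\varepsilon/100$. Markov's inequality finishes the proof. ■

### C. The threshold for the local minimax risk

We can now state the main result.

*Theorem 2:* The following hold in the model of Section II.

(a) Let $0<\varepsilon<1$ and $m\ge C\varepsilon^{-2}k^{3/2}\log^8m$. With probability at least $0.99$, a random array satisfies
$$\frac{V(\theta)}{1+\varepsilon}\le V_X(\theta)\le\frac{V(\theta)}{1-\varepsilon}$$
simultaneously for all configurations $\theta$ of at most $k$ sources.

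(b) For every array $X$ of $m$ sensors, there is a configuration $\theta$ of at most $k$ unit sources, equally spaced on a great circle, such that
$$V_X(\theta)\ge c\,k^{-C}\exp\big(c\min\{k,\ k^3/m^2\}\big)\,V(\theta).$$

In particular, keeping $\sup_\theta V_X(\theta)/V(\theta)$ bounded as $k$ grows requires $m\gtrsim k^{3/2}/\sqrt{\log k}$.

*Proof of (a):* Apply Theorem 1 with $2k$ atoms and $n=\infty$. Each $H\nu_v$ is a uniform limit of difference quotients with at most $2k$ atoms. So $\|H\nu_v\|_X^2$ lies between $(1-\varepsilon)\|H\nu_v\|^2$ and $(1+\varepsilon)\|H\nu_v\|^2$, and (2) gives the claim.

*Proof of (b):* Put
$$c_1=\tfrac12\tanh(\tau/2),\qquad s=c_0\min\{1,k/m\},\qquad t=c_1ks^2/4,$$
where $c_0\le1/60$ is a small constant. Then $t\asymp\min\{k,k^3/m^2\}$.

If $t\le C\log(2k)$, a single source with $V_X\ge V$ suffices, and one exists by averaging over rotations. So assume $t\ge C\log(2k)$ with $C$ large. This also makes $k$ large.

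By averaging, we can choose coordinates in which the band $|x^{(3)}|\le s$ contains $m'\le sm\le c_0k$ sensors. Let $y(\varphi)$ parametrize the equator.

*Step 1: beams along the equator.* For integers $j\ne0$, define
$$U_j(x)=r^{-|j|}\int_0^{2\pi}\kappa(x\cdot y(\varphi))\,e^{ij\varphi}\,\frac{d\varphi}{2\pi}.$$
Writing $h=x^{(3)}$, we claim that
$$|U_j(x)|\le C|j|^Ce^{-c_1|j|h^2}. \tag{12}$$

It suffices to treat $j>0$. Let $\mathcal E_\sigma$ be the filled ellipse with semi-axes $\cosh\sigma$ and $\sinh\sigma$. On it, $|P_l|\le e^{l\sigma}$. So $|\kappa|\le Cj^C$ on $\mathcal E_\sigma$ for $\sigma=\tau-\tau/(2j)\ge\tau/2$.

By the choice of $c_1$, we have $\sqrt{1-h^2}\,\mathcal E_{\sigma+c_1h^2}\subset\mathcal E_\sigma$. Since $x\cdot y(\varphi)=\sqrt{1-h^2}\cos(\varphi-\varphi_x)$, we may shift the contour to $\operatorname{Im}\varphi=\sigma+c_1h^2$. This proves (12).

*Step 2: a combination that is small at every sensor.* For each integer $j\in[k/4,k/2]$, let $\mathbf u_j\in\mathbb C^{m'}$ list the values of $U_j$ at the sensors in the band. Put
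$$A_j=e^{-2t}I+\sum_{k/4\le j'<j}\mathbf u_{j'}\mathbf u_{j'}^* .$$
The ratios $\det A_{j+1}/\det A_j$ telescope, which gives
$$\prod_j(1+\mathbf u_j^*A_j^{-1}\mathbf u_j)\le(1+Ck^Ce^{2t})^{m'}\le e^{3tm'} .$$
There are at least $k/5$ factors. So some $J$ satisfies $\mathbf u_J^*A_J^{-1}\mathbf u_J\le e^{15c_0t}\le e^{t/4}$.

Set $\mathbf w=A_J^{-1}\mathbf u_J$, $b_J=1$, and $b_j=-\mathbf u_j^*\mathbf w$ for $k/4\le j<J$. Then
$$\sum_{j\le J}b_j\mathbf u_j=e^{-2t}\mathbf w,\qquad e^{-2t}|\mathbf w|^2+\sum_{j<J}|b_j|^2\le e^{t/4}.$$
Thus $|b_j|\le e^{t/8}$, and $U=\sum_jb_jU_j$ has modulus at most $e^{-7t/8}$ at the sensors in the band. Outside the band, (12) gives $|U|\le Ck^Ce^{-7t/8}$.

*Step 3: realizing it by moving sources.* Let $R=\lceil t/(2\tau)\rceil$, which is at most $k/4$ if $c_0$ is small. Let $N=J+R\le k$, and let $\theta$ consist of unit sources at $\varphi_q=2\pi q/N$, $0\le q<N$. Writing $f(\varphi)$ for $f(y(\varphi))$, consider
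$$\nu_j(f)=\frac1N\sum_qe^{ij\varphi_q}\Big[\Big(1-\frac jN\Big)f(\varphi_q)+\frac iNf'(\varphi_q)\Big].$$
Testing on exponentials shows that $\nu_j=\sum_{p\in\mathbb Z}(1+p)e^{i(j+pN)\varphi}\,d\varphi/2\pi$. Hence
$$r^{-j}H\nu_j=\sum_p(1+p)\,r^{|j+pN|-j}\,U_{j+pN}.$$
The term $p=0$ is $U_j$, and the term $p=-1$ vanishes. For $j\le J$, all other exponents of $r$ are at least $2R$. Those terms sum to at most $Ck^Ce^{-t}$ in modulus.

The distribution $\nu=\sum_jb_jr^{-j}\nu_j$ comes from a complex tangent vector at $\theta$. By Step 2, $\|H\nu\|_X\le Ck^Ce^{-7t/8}$. Its displacements in longitude are
$$\dot\varphi_q=iN^{-2}\sum_jb_jr^{-j}e^{ij\varphi_q},$$
and Parseval's identity gives $\sum_q|\dot\varphi_q|^2\ge N^{-3}r^{-2J}$. By (2),
$$V_X(\theta)\ge ck^{-C}r^{-2J}e^{7t/4}. \tag{13}$$

*Step 4: the ideal risk.* Now let $\nu$ come from any tangent vector at $\theta$, with displacements $\dot\varphi_q$ in longitude and $\dot\vartheta_q$ in latitude. With $w=y^{(1)}+iy^{(2)}$,
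$$\begin{aligned}
\nu(w^j-\bar w^{N-j})&=iN\textstyle\sum_q\dot\varphi_qe^{ij\varphi_q}&&(1\le j<N),\\
\nu(w^N-\bar w^N)&=2iN\textstyle\sum_q\dot\varphi_q,\\
\nu(y^{(3)}w^j)&=\textstyle\sum_q\dot\vartheta_qe^{ij\varphi_q}&&(0\le j<N).
\end{aligned}$$
Each test function is a sum of at most two spherical harmonics, bounded by $1$ and of degree between $1$ and $N$. So each left side is at most $Ck^Cr^{-N}\|H\nu\|$ in modulus. Inverting the discrete Fourier transform gives
$$V(\theta)\le Ck^Cr^{-2N}\le Ck^Cr^{-2J}e^t .$$
Together with (13), this yields $V_X(\theta)/V(\theta)\ge ck^{-C}e^{3t/4}$. ■

### D. The trade-off with finitely many trials

Theorem 2 takes $n$ to infinity first. For finite $n$, some spatial frequencies lie below the noise, and fewer sensors are needed. We measure this by the divergences $D_X$, which determine the error of every optimal binary test and enter the Le Cam bound of [1].

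*Theorem 3:* Let $3\le n<\infty$. Call $(\mu,\mu')$ admissible if each configuration has at most $k$ sources and total strength at most $1$.

(a) Let $0<\varepsilon<1$ and $m\ge C\varepsilon^{-2}m_*\log^8m$. With probability at least $0.99$, a random array satisfies $|D_X-D|\le\varepsilon\max\{D,1\}$ for all admissible pairs.

(b) For every array of $m$ sensors, there is an admissible pair, with positive strengths and no position in common, such that
$$D\ge c\,m\sqrt n,\qquad D_X\le CL^C\exp\Big(-c\min\Big\{L,\ \frac{m_*^2}{m^2\log(2L)}\Big\}\Big)\,D .$$

*Proof:* For (a), divide $\mu-\mu'$ by $\max\{\|H(\mu-\mu')\|,\sqrt{2/(mn)}\}$. The result has total strength at most $mn$ and a signal of norm at most $1$. Apply Theorem 1 with $2k$ atoms, which changes $m_*$ by a bounded factor. Part (b) is proved in Appendix A. ■

So the number of sensors needed grows with the number of trials in three stages. Up to logarithms of $m_*$, it is $\log^2n$ while $\log n\le k^{2/3}$, then $k\sqrt{\log n}$ until $\log n=k$, and $k^{3/2}$ thereafter.

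## IV. Discussion

Above the threshold, sensors and trials are interchangeable, since the risk depends on them essentially through $mn$. Below it, the worst-case number of trials needed to match the ideal risk grows by at least the factor in Theorem 2(b). The exponent $3/2$ has a simple source. A ring of $k$ dipoles places order $k$ degrees of freedom in a band of width $k^{-1/2}$, and Lemma 4 shows that no configuration concentrates them much more densely.

Regular grids can miss the threshold. Suppose all sensors lie on $q\le k$ equally spaced meridians, and put a unit source where each meridian crosses the equator. By reflection symmetry, rotating these sources about the axis changes no reading to first order, so $V_X=\infty$. A grid with equally many meridians and parallels therefore needs more than $k^2$ sensors.

The results have several limits. The thresholds are sharp only up to logarithms, and the constants are too crude to prescribe an electrode count. We have not shown that the exponent $k^3/m^2$ is sharp below the threshold. The theorems compare an array with the ideal one, whose own risk can be very large. Theorem 3 concerns pairs of configurations and does not determine the global minimax risk. Finally, the proof uses the fact that test functions on the cortical sphere form an algebra, so it does not cover freely oriented dipoles at varying depths, or a folded cortex.

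## Appendix A
## Proof of Theorem 3(b)

We use several rings of sources that cross at a point where the array is sparse.

Let $E=\min\{L,\ m_*^2/(m^2\log(2L))\}$. If $E\le C\log(2L)$, take $\mu=\delta_y$ and $\mu'=\delta_{-y}$. Then $D\ge cmn$, and by averaging $D_X\le D$ for some $y$. So assume $E\ge C\log(2L)$, where this constant is chosen last and is large. Then $L$ is large too.

Choose a large constant $C_3$ and small constants $c_2\le\min\{1/9,1/(32\tau)\}$, $c_3<1/32$ and $c_4$. Put
$$\ell=\lfloor c_2L\rfloor,\qquad\vartheta=C_3\sqrt{\frac{\log\ell}{\ell}},\qquad Q=\min\Big\{\Big\lfloor\frac k{9\ell}\Big\rfloor,\Big\lfloor\frac1\vartheta\Big\rfloor\Big\},$$
$$s=c_3\min\{1,Q\ell/m\},\qquad T=\lfloor c_4\ell s^2\rfloor .$$
Since $Q\ell^{3/2}\ge cm_*/\sqrt{\log L}$, we have $T\ge cE$ and $\ell s\ge2$. For small $c_4$, we also have $r^\ell\le e^{-T}$ and $C_0T/\ell\le s/2$.

By averaging, some cap $\{|x-e|\le8s\}$ contains at most $16ms^2<Q\lfloor\ell s\rfloor$ sensors. For $1\le a\le Q$, let $\xi_a=e+iv_a$, where the unit vectors $v_a\perp e$ lie at angles $a\vartheta$ from a fixed direction. Let $y_a(\varphi)$ be the great circle of $\xi_a$.

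*The sources.* For $g\in\mathbb C^{Q\times\lfloor\ell s\rfloor}$, define
$$G_a(w)=\sum_jG_{a,j}w^j,\qquad G_{a,j}=\beta_2(j/\ell)\sum_{0\le q<\lfloor\ell s\rfloor}g_{a,q}\,e^{-2\pi ijq/\ell},$$
and the complex measure
$$\mu^g(f)=\sum_a\int_0^{2\pi}f(y_a(\varphi))\,G_a(e^{i\varphi}/r)\,\frac{d\varphi}{2\pi}.$$
For polynomial $f$, (5) and Cauchy's theorem give
$$\mu^g(f)=\sum_a\oint_{|w|=1}f(z(\bar w\xi_a))\,G_a(w)\,\frac{dw}{2\pi iw}. \tag{14}$$

By counting dimensions, there is a unit vector $g$ for which $u=H\mu^g$ vanishes at all sensors in the cap. For this $g$, $|\mu^g|\le\ell^Cr^{-4\ell}$. On $|w|=1$ we have $|G_a|\le4\ell^{3/2}$, and Lemma 2 gives $|G_a(w)|\le\ell^Ce^{-T}$ when $|w-1|\ge7s$.

*The signal is small outside the cap.* The components of $u$ of degree below $\ell/4$ vanish. Those of degree at least $5\ell$ contribute at most $\ell^Cr^\ell$ in total. Laplace's formula says that $r^lP_l(x\cdot y)$ is the average of $p_{x+iv}(y)^l$ over unit vectors $v\perp x$. So, up to an error $\ell^Cr^\ell$, $u(x)$ is the average of $\mu^g(F(p_{x+iv}))$, where
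$$F(\zeta)=\sum_l\beta_5(l/\ell)(2l+1)\omega(l)\zeta^l .$$

Let $|x-e|>8s$, and evaluate this by (14). Where $|w-1|\ge7s$, the factor $G_a$ is at most $\ell^Ce^{-T}$. Where $|w-1|<7s$, we have $|x-\operatorname{Re}(\bar w\xi_a)|\ge s$. There Lemma 1 gives
$$|1-p_{x+iv}(z(\bar w\xi_a))|\ge cs^2\ge C_0T/\ell$$
for small $c_4$, so Lemma 2 bounds the factor $F$ by $\ell^Ce^{-T}$. In each case the other factor is at most $\ell^C$. We conclude that $\|u\|_X\le\ell^Ce^{-T}$.

*The signal is not small in norm.* By Parseval's identity, $\sum_a\sum_{\ell\le j<2\ell}|G_{a,j}|^2=\ell$. So $|G_{b,j}|\ge1/\ell$ for some $b$ and some $j\in[\ell,2\ell)$.

Take $f=p_{\xi_b}^j$ in (14). The term $a=b$ equals $G_{b,j}$, because $p_{\xi_b}(z(\bar w\xi_b))=\bar w$. In the other terms, Lemma 1 gives $|f|\le e^{-c\vartheta^2\ell}\le\ell^{-10}$ for large $C_3$. Hence $|\mu^g(f)|\ge1/(2\ell)$, and (4) gives $\|u\|\ge\ell^{-C}$.

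*Passing to point sources.* Replace each integral in the definition of $\mu^g$ by the average over $9\ell$ equally spaced points. The new measure has at most $9Q\ell\le k$ atoms and total strength at most $\ell^Cr^{-4\ell}$. It agrees with $\mu^g$ on polynomials of degree below $5\ell$. So it has total mass zero, and its signal differs from $u$ by at most $\ell^Cr^\ell$ everywhere. The bounds on $\|u\|_X$ and $\|u\|$ therefore persist.

Keep the real or the imaginary part, whichever has the signal of larger norm, and rescale it to total strength $1$. Let $\mu$ and $\mu'$ be its positive and negative parts. They are nonzero and have disjoint supports. Then
$$\|H(\mu-\mu')\|^2\ge\ell^{-C}r^{8\ell}\ge cn^{-1/2},\qquad D_X/D\le\ell^Ce^{-2T}.$$
Since $T\ge cE$, this proves the claim. ■
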